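# Social welfare in one-sided matchings without randomization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the welfare guarantee of random priority for one-sided matching without money requires randomization. For $n$ agents with unit-range valuations, random priority has approximation ratio $\Theta(n^{-1/2})$ and no truthful mechanism is asymptotically better, whereas deterministic ordinal mechanisms achieve only $O(1/n)$. We construct a *deterministic* truthful mechanism with ratio $\Omega(n^{-1/2}/\log^5 n)$. Up to a polylogarithmic factor, cardinal information is therefore a full substitute for randomness. We make no claim of computational efficiency. For unit-sum valuations, the same mechanism has ratio $\Omega(n^{-3/2}/\log^5 n)$, which beats all deterministic ordinal mechanisms, but there no deterministic truthful mechanism exceeds $1/n$.

## 1 Introduction

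In a one-sided matching problem, $n$ items must be assigned to $n$ agents, one item each and without payments. The agents report their values for the items to a mechanism, which is *truthful* if reporting the true values is a dominant strategy. Its *approximation ratio* is the worst-case fraction of the optimal social welfare that it obtains. Values are normalized to be *unit-range* (largest value $1$, smallest value $0$) or *unit-sum* (nonnegative with sum $1$).

*Random priority* lets the agents choose in a uniformly random order. Filos-Ratsikas, Frederiksen and Zhang [8] proved that under both normalizations its ratio is $\Theta(n^{-1/2})$, and that every truthful-in-expectation mechanism has ratio $O(n^{-1/2})$. Random priority is *ordinal*: it uses only the agents' rankings. So, for a designer who can toss coins, the numerical values are worth at most a constant factor.

What are they worth to a designer who cannot? One might expect the answer to be nothing. In a deterministic truthful mechanism, an agent that changes its values but keeps its ranking also keeps its item. Its values may, however, affect the items of the *other* agents. A mechanism is called *non-bossy* if no agent can change the matching without changing its own item. Our main result is that, once this restriction is dropped, the guarantee of random priority can be almost entirely derandomized.

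**Theorem 1.** *For unit-range valuations, there is a deterministic truthful mechanism with approximation ratio $\Omega\big(1/(\sqrt n\log^5 n)\big)$. For a suitable constant $c$, it obtains an $\Omega(1/\sqrt n)$ fraction of the optimal welfare whenever that welfare is at least $c\sqrt n\log^5 n$. In contrast, every deterministic truthful mechanism that is ordinal or non-bossy has ratio $O(1/n)$.*

By the upper bound of [8], the exponent $1/2$ is optimal. The two normalizations, which behave alike in [8], now come apart.

**Theorem 2.** *For unit-sum valuations, the same mechanism has approximation ratio $\Omega\big(1/(n^{3/2}\log^5 n)\big)$, and every deterministic truthful mechanism has ratio at most $1/n$.*

The idea is as follows. We compute a greedy matching among the first agents and use the set of matched agents as a *seed*. The seed selects a few later agents, who choose as in random priority. An adversary can make the actual seed fail, but we arrange that few seeds of nearby profiles fail with it. When the seed fails, we hand out most of the greedy matching instead. This can be done truthfully because failures are isolated. Finally, a recursive hat-guessing game turns such partial assignments into a perfect matching.

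### 1.1 Discussion and related work

The problem goes back to Hylland and Zeckhauser [9]. The unit-range guarantee of random priority was found independently by Adamczyk, Sankowski and Zhang [2]. Abebe et al. [1] showed that a randomized truthful cardinal mechanism beats all ordinal ones against a different benchmark, the Nash bargaining solution.

For deterministic truthful mechanisms, the best earlier worst-case guarantees we know of are the trivial ones: $1/n$ for unit-range and $1/n^2$ for unit-sum (see, e.g., [7]). Amanatidis et al. [4] proved that deterministic ordinal mechanisms cannot beat $O(1/n^2)$ for unit-sum. Svensson [10] proved that the deterministic truthful mechanisms that are non-bossy and neutral are the serial dictatorships.

Christodoulou et al. [6] showed that every deterministic mechanism, even a cardinal one, has pure Price of Anarchy $\Omega(n^2)$ for unit-sum valuations. That bound concerns the worst equilibrium, in which the reported values need not be the true ones. Our results concern truthful reports, as in [8]. The distinction matters here, since an agent is indifferent among all reports with its true ranking.

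The idea of replacing coins by the reports of other agents, through hat guessing, is due to Aggarwal et al. [3] and was developed by Ben-Zwi, Newman and Wolfovitz [5]. They treat digital goods auctions, where supply is unlimited and offers to different agents never conflict. In our setting the offers must result in a perfect matching on every profile, and this is the main difficulty. Walsh [11] replaces the coins of random priority by a modular arithmetic game, which moves the randomization into the agents' strategies. We also use three standard tools: the method of conditional expectations, the stability of greedy matchings under deletion of a vertex, and the folklore strategy for two players with two hat colors.

## 2 Preliminaries

Let $N=M=\{1,\dots,n\}$ be the agents and the items. A profile $\mathbf u$ consists of a valuation $u_i:M\to[0,1]$ for each agent, and $w^*(\mathbf u)$ is its optimal welfare. The ratio of a mechanism $J$ is
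$$ar(J)=\inf_{\mathbf u}\frac{\sum_i u_i(J(\mathbf u)_i)}{w^*(\mathbf u)},$$
with expected welfare if $J$ is randomized. As in [8], the infimum is over normalized profiles without ties. We nevertheless define our mechanism for all reports in $[0,1]^M$. An agent's *favorite* item in a set is its most valuable one, with ties broken by index. The *distance* between two profiles is the number of agents whose reports differ.

For a set $K$ of agents and a set $I$ of items, let $w(K,I)$ be the largest welfare of a partial matching between them. This quantity is monotone and subadditive in each argument. Deleting an agent, deleting an item or changing one report changes it by at most $1$.

A *menu rule* offers each agent a set of items that depends only on the reports of the others. The agent receives its favorite item in this menu, or nothing if the menu is empty. We require that no item is ever given to two agents. Every menu rule is truthful.

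Throughout, $n$ is sufficiently large; for smaller $n$ any serial dictatorship will do. Put
$$\lambda=\lfloor\log_2 n\rfloor+1,\qquad p=\lambda/\sqrt n,\qquad z=\lceil480\sqrt n\rceil,\qquad q=160\lambda z .$$
Then $q=\Theta(\sqrt n\log n)$ and $10pn\le q$. We use the following Chernoff bound: a sum of independent indicators with mean at least $x$ is below $x/2$ with probability at most $e^{-x/8}$. The elements of $\Sigma=\{1,\dots,n^{33}\}$ are called *seeds*.

**Lemma 1.** *There exist:*

1. *a map $\sigma$ from subsets of $\{1,\dots,n\}$ to $\Sigma$ such that $\sigma(R)\ne\sigma(R')$ whenever $1\le|R\triangle R'|\le32$;*
2. *for each seed $s$, a partition of $M$ into $M_1(s),\dots,M_5(s)$, such that for every $a$ and every set of $z$ seeds, fewer than $q$ items belong to $M_a(s)$ for fewer than $z/10$ of those seeds.*

*Proof.* Every set has at most $(n+1)^{32}<n^{33}$ sets within symmetric difference $32$, so $\sigma$ can be chosen greedily. For the partitions, put each item in a uniformly random part, independently for all items and seeds. By the Chernoff and union bounds, the property fails with probability at most $5n^{33z}n^qe^{-qz/40}<1$. ∎

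We fix these objects. Now fix a set $I$ of items, an index $a\in\{1,\dots,5\}$ and a list of at most $n$ agents. A *marking rule* assigns to each agent $i$ a set $P_i\subseteq\Sigma$ that depends only on the reports of its predecessors in the list.

For a seed $s$ and a set $C\subseteq M$, the *run* $(s,C)$ starts with the items $(I\cap M_a(s))\setminus C$ and goes through the list. Agent $i$ is *marked* in the run if $s\in P_i$. A marked agent removes its two favorite remaining items, or all of them if fewer remain. Its *score* is its value for the best item it removes. Agents that remove nothing score $0$.

A *bundle* is a collection of $z$ runs $(s_1,C_1),\dots,(s_z,C_z)$ with distinct seeds such that, for some set $C$ of at most $q$ items, $|C_l\triangle C|\le16$ for all $l$. The next lemma takes the place of the analysis of random priority.

**Lemma 2.** *There is a marking rule such that, on every profile:*

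1. *every seed belongs to at most $2pn$ of the sets $P_i$;*
2. *for every bundle and every set $K$ of agents from the list, the total score of $K$ in some run of the bundle is at least $\frac p{40}\big(w(K,I)-65q\big)$.*

*Proof.* There are at most $(n+1)^q\big(n^{33}(n+1)^{16}\big)^z\le n^{3q}$ bundles. For a given bundle, call an item *open* at agent $i$'s turn if it still remains in at least $z/20$ runs. Say that the bundle *misses* $i$ if, for some open item, $i$ is marked in fewer than $pz/40$ of the runs in which that item remains. This event depends on $P_i$ and on the predecessors of $i$, but not on $i$'s report. If $P_i$ contains each seed independently with probability $p$, its probability is at most $ne^{-pz/160}\le n^{-2}$.

After $r$ agents, let $f_\beta$ be the number of agents missed by bundle $\beta$, and let $t_s$ be the number of sets $P_i$ containing $s$. Define
$$\Phi_r=(1+1/n)^{-r}\operatorname*{avg}_\beta n^{f_\beta}+(1+p)^{-r}\operatorname*{avg}_s 2^{t_s}.$$
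We have $\Phi_0=2$, and the random choice of the next set does not increase $\Phi$ in expectation. Our rule takes the first set, in a fixed order, that does not increase $\Phi$. Hence $n^{f_\beta}\le2en^{3q}$ and $2^{t_s}\le2n^{33}e^{pn}$ at all times. For large $n$ this gives $f_\beta\le4q$ and $t_s\le2pn$, proving the first statement.

Fix a bundle and an item of $I$ that is not open at some turn. There are two possibilities.

- The item belongs to $M_a(s_l)$ for fewer than $z/10$ indices $l$. By Lemma 1, fewer than $q$ items are of this kind.
- In more than $z/20$ runs, it is excluded by $C_l$ or removed by an agent. Each run excludes or removes at most $q+16+4pn\le3q$ items, so at most $60q$ items are of this kind.

From an optimal matching between $K$ and $I$, delete the pairs that contain such an item or a missed agent. Weight at least $w(K,I)-65q$ survives. For each surviving pair $(i,x)$, there are at least $pz/40$ runs in which $i$ is marked while $x$ remains, and in each of them $i$ scores at least $u_i(x)$. Averaging over the $z$ runs proves the second statement. ∎

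## 3 Unit-range valuation functions

We first construct menu rules that allocate only a few items, and then combine them into a perfect matching. The participants in these rules are called *buyers*, although no money is involved.

The basic rule takes buyers $1,\dots,g$ with $g\le n$, a set $I$ of items and a threshold $L\ge200q$. Write $W_{\mathbf u}(i)=w(\{1,\dots,i\},I)$, and call $W_{\mathbf u}(i-1)$ the *level* of buyer $i$. Levels start at $0$, increase in steps of at most $1$, and depend only on earlier reports. Put
$$\theta=\frac L{2n},\qquad\gamma=\frac{pL}{80}.$$
The first two steps below are only computations and allocate nothing.

**Mechanism (Round).**

1. *Claims.* Go through the buyers in order. Let $A_j$ be the set of items of $I$ not claimed before $j$. Buyer $j$ claims its favorite item in $A_j$ if that item has value at least $\theta$ and fewer than $q$ claims have been made. Let $R(\mathbf u)$ be the set of claimers and $C(\mathbf u)$ the set of claimed items.

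2. *Runs.* For $a=1,\dots,5$, the *window* $Y_a$ consists of the buyers with level in $[3aL,(3a+1)L)$, and the *block* $B_a$ of those with level in $[(3a+1)L,(3a+2)L)$. If $B_a\neq\emptyset$, let the *anchor* $y_a$ be the member of $Y_a$ divisible by the highest power of two. Apply the marking rule of Lemma 2 for $I$ and $a$ to the list $y_a,\dots,g$, and carry out the run $(\sigma(R(\mathbf u)),C(\mathbf u))$. The score of $B_a$ is the total score of its members in this run. Call $\mathbf u$ *unlucky* if $W_{\mathbf u}(g)\ge17L$ and the five block scores sum to less than $\gamma$.

3. *Rescue.* Buyer $j$ is *rescued* at $\mathbf u$ if there is an unlucky profile $\mathbf v$ with $\mathbf v_{-j}=\mathbf u_{-j}$ such that $j$ is a claimer in every unlucky profile within distance $4$ of $\mathbf v$. We call $\mathbf v$ a *witness*. A rescued buyer $j$ has menu $A_j$. A rescued buyer outside $R(\mathbf u)$ is a *stray*.

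4. *Other menus.* A buyer $i\in B_a$ that is marked in the $a$-th run is offered the items remaining at its turn in that run, except for any item that a stray takes at some profile $(u_i',\mathbf u_{-i})$. All other buyers have empty menus.

**Lemma 3.** *If $W_{\mathbf u}(i)\ge L$, then buyers $1,\dots,i$ make $q$ claims. If $\mathbf u$ and $\mathbf v$ are at distance $d$, then $|R(\mathbf u)\setminus R(\mathbf v)|\le2d$ and $|C(\mathbf u)\setminus C(\mathbf v)|\le2d$.*

*Proof.* Suppose that buyers $1,\dots,i$ make fewer than $q$ claims. In any matching of these buyers, fewer than $2q$ pairs contain one of these claimers or claimed items. Every other pair has value below $\theta$. Thus $W_{\mathbf u}(i)\le2q+n\theta<L$.

For the second statement, replace the report of one buyer $j$ by zero. We show that each of $R$ and $C$ loses at most one element and gains at most one. This suffices, because any change of one report is such a replacement followed by the reverse of another.

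If $j$ was not a claimer, nothing changes. Otherwise, after $j$ the new scan is one claim behind: it has the same claimers except $j$, and the same claimed items except one item $x$. While this holds and the old scan has fewer than $q$ claims, a buyer that does not claim $x$ in the new scan acts identically in both. If a buyer does claim $x$, there are two cases.

- In the old scan it claims another item. That item takes over the role of $x$.
- In the old scan it claims nothing. The two scans agree from then on.

Finally, if the old scan reaches $q$ claims while the new one is behind, the new one makes at most one more claim. ∎

A rescued buyer is a claimer in its witness, so its level is below $L$. In particular, Steps 3 and 4 concern different buyers.

**Lemma 4.** *Round is a menu rule. It allocates at most $3q$ items, and none if $W_{\mathbf u}(g)<L$. Buyers of level at least $18L$ receive nothing, and their reports do not affect the outcome.*

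*Proof.* Neither $A_j$ nor the property of being rescued depends on $j$'s report. Whether $i$ belongs to a block depends only on earlier reports. If it does, so do the claims (by Lemma 3), the anchor, its mark and the items remaining at its turn. The exception in Step 4 depends only on $\mathbf u_{-i}$. So no menu depends on its owner's report.

For feasibility, let $\mathcal V$ consist of $\mathbf u$ and all profiles obtained from it by changing the report of one buyer of level at least $L$. In all these profiles, the buyers of level below $L$ form the same initial segment and have the same reports. We claim:

> $(*)$ If $j$ is a stray at $\mathbf u'\in\mathcal V$, then no $j'>j$ is rescued at any $\mathbf u''\in\mathcal V$.

Otherwise, let $\mathbf v$ be a witness for $j$ at $\mathbf u'$, and $\mathbf v'$ a witness for $j'$ at $\mathbf u''$. The chain $\mathbf v,\mathbf u',\mathbf u,\mathbf u'',\mathbf v'$ shows that they are within distance $4$, so $j\in R(\mathbf v')$. But $\mathbf v'$ agrees with $\mathbf u'$ on buyers $1,\dots,j$, and $j\notin R(\mathbf u')$. This contradiction proves $(*)$.

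By $(*)$, at most one buyer is a stray anywhere in $\mathcal V$. It always takes the same item $x^*$, so Step 4 withholds no item other than $x^*$.

At $\mathbf u$, the rescued claimers receive their own claims, which are distinct. If there is a stray $j$, all other rescued buyers are claimers preceding $j$, so their items are not in $A_j$. A block buyer that receives an item receives one of the at most two that it removes in its run. These items lie outside $C(\mathbf u)$, and they are distinct for different buyers because the five runs use disjoint sets $M_a(s)$. By Step 4, no block buyer receives the stray's item. The allocation is therefore feasible, and its size is at most $q+1+10pn\le3q$.

If $W_{\mathbf u}(g)<L$, the blocks are empty and no profile within distance $1$ is unlucky, so nothing is allocated.

Lastly, let $k<g$ be the last buyer of level below $18L$, so that $W_{\mathbf u}(k)\ge18L$. Steps 3 and 4 inspect only profiles $\mathbf v$ within distance $6$ of $\mathbf u$, and these satisfy $W_{\mathbf v}(k)\ge17L$. In such a profile, no buyer after $k$ claims or belongs to a block. Its claims, its block scores and whether it is unlucky are thus determined by its first $k$ reports. Hence the quantifiers in Steps 3 and 4 can be restricted to the first $k$ reports, and the outcome depends on these alone. ∎

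**Lemma 5.** *If $W_{\mathbf u}(g)\ge18L$, then Round has welfare at least $pL/160$.*

*Proof.* If $\mathbf u$ is not unlucky, the blocks score at least $\gamma$. Withholding $x^*$ affects at most one buyer, so the welfare is at least $\gamma-1\ge\gamma/2$.

Suppose that $\mathbf u$ is unlucky, and let $\mathcal U$ be the set of unlucky profiles within distance $4$ of it. We will show that they have few different seeds. Using the levels under $\mathbf u$, define for each $a$
$$Z_a=\{i:\ \text{level in }[3aL-4,\,(3a+2)L)\},\qquad K_a=\{i:\ \text{level in }[(3a+1)L+4,\,(3a+2)L-4)\}.$$
By subadditivity, $w(K_a,I)\ge L-9$ under $\mathbf u$.

The five sets $Z_a$ are disjoint, so each $\mathbf v\in\mathcal U$ agrees with $\mathbf u$ on some $Z_a$. Choose such an $a$ and label $\mathbf v$ with the pair $(a,y_a(\mathbf v))$. Levels under $\mathbf u$ and $\mathbf v$ differ by at most $4$. Hence $K_a\subseteq B_a(\mathbf v)$, and all buyers from $y_a(\mathbf v)$ to the end of $K_a$ lie in $Z_a$.

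There are at most $10\lambda$ labels. Indeed, the interval $Y_a(\mathbf v)$ always contains the first buyer $i_a$ whose level under $\mathbf u$ is at least $3aL+4$. If the anchor is an odd multiple of $2^t$, then it is the only multiple of $2^t$ in that interval. It is therefore the multiple of $2^t$ nearest to $i_a$ from above or from below. Since $0\le t<\lambda$, there are at most $2\lambda$ possible anchors for each $a$.

Suppose that $z$ profiles $\mathbf v\in\mathcal U$ with distinct seeds share a label $(a,y)$. By Lemma 3, their runs $(\sigma(R(\mathbf v)),C(\mathbf v))$ form a bundle with $C=C(\mathbf u)$. Apply Lemma 2 to the list $y,\dots,g$ and the profile $\mathbf u$. In one of these runs, $K_a$ scores at least
$$\frac p{40}(L-9-65q)\ge\gamma .$$
The corresponding $\mathbf v$ agrees with $\mathbf u$ from $y$ to the end of $K_a$, so $K_a$ has the same score under $\mathbf v$. This contradicts the assumption that $\mathbf v$ is unlucky.

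The profiles in $\mathcal U$ therefore have fewer than $10\lambda z$ seeds. Their sets $R(\mathbf v)$ are pairwise within symmetric difference $32$, so by Lemma 1 there are fewer than $10\lambda z$ such sets. Each omits at most $8$ of the $q$ members of $R(\mathbf u)$. Hence at least $q-80\lambda z=q/2$ claimers belong to all of them. These claimers are rescued, with $\mathbf u$ itself as witness, and the welfare is at least $q\theta/2=qL/(4n)\ge pL/4$. ∎

Doubling the threshold removes the need to know the size of the optimum.

**Lemma 6.** *For every set $K$ of buyers, set $I$ of items and threshold $L\ge200q$, there is a menu rule, called a* market, *that*

1. *allocates at most $3\lambda q$ items;*
2. *allocates nothing if $w(K,I)<L$;*
3. *has welfare at least $p\,w(K,I)/13000$ if $w(K,I)\ge18L$.*

*Proof.* For $r=0,\dots,\lambda-1$, apply Round with threshold $L_r=2^rL$ to the remaining buyers, renumbered in order, and the remaining items. After each round, delete the allocated items and all buyers of level below $18L_r$.

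Whether a buyer is deleted depends only on its predecessors. By Lemma 4, it has no effect on the rounds that it survives and receives nothing in them. The result is thus a menu rule. The first two properties also follow from Lemma 4, since round $0$ deletes every buyer when $w(K,I)<L$.

For the third, let $w_r$ be the optimum at the start of round $r$, and let $k$ be the first index with $w_k<18L_k$. It exists because $18L_{\lambda-1}>n$, and $k\ge1$. For $r<k$,
$$w_r\le w_{r+1}+(18L_r+1)+3q\le w_{r+1}+19L_r .$$
Hence $w_0\le38L_k=76L_{k-1}$. By Lemma 5, round $k-1$ alone has welfare at least $pL_{k-1}/160\ge pw_0/13000$. ∎

It remains to give every agent an item. We cannot simply distribute the leftovers among the buyers, because their reports influence what is left over. Instead, most agents get a default item, which can be sold only in markets that they do not influence. An agent whose default item is sold is compensated from a small reserve.

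Let $h=\lfloor\frac12\log_2n\rfloor$ and $\varepsilon=1/(200\lambda)$. The reserve contains one *pool* of $3\lambda q$ items for each triple in
$$\{1,\dots,h\}\times\{0,1\}\times\{0,\dots,\lfloor\log_{1+\varepsilon}n\rfloor\}.$$
Its size is $S=O(\lambda^4q)$. Let $m$ be the largest multiple of $2^h$ not exceeding $n-1-S$. Then $n-m=O(\sqrt n\log^5n)$.

**Mechanism (Tree mechanism, TM).**

1. Agent $n$ takes its favorite item. Agents $1,\dots,m$ and the first $m$ remaining items are called *regular*. The next $S$ items fill the pools, in a fixed order.

2. Build a complete binary tree of depth $h$ from the top down. Each node $D$ has agents $N_D$ and equally many items $I_D$, and we write $w(D)=w(N_D,I_D)$. The root has all regular agents and items. At an internal node, split both sets by index into halves $N_D^0,N_D^1$ and $I_D^0,I_D^1$. The *color* of $D$ is the bit $\chi$ maximizing
$$w(N_D^0,I_D^{1\oplus\chi})+w(N_D^1,I_D^{\chi}),$$
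with ties resolved to $0$. The *guess* $\chi_D$ is $0$ at the root, the color of the sibling at a left child, and the opposite of the color of the sibling at a right child. The left child $D_0$ and the right child $D_1$ are given by $N_{D_k}=N_D^k$ and $I_{D_k}=I_D^{k\oplus\chi_D}$.

3. Define offsets by $o(\text{root})=0$, $o(D_0)=o(D)$ and $o(D_1)=o(D)+w(D_0)$. Put $L_D=200q+\varepsilon\,o(D)$.

4. From the top down, hold a market at each non-root node $D$. If $D$ has parent $E$ and sibling $D'$, the buyers are $N_{D'}$ and the threshold is $L_E$. The goods are the items of $I_D$ not *sold*, that is, not allocated, in the markets of the proper ancestors of $D$.

5. In each leaf, match agents to items by index. This defines the *default* items. An agent's *fallback* is its default item if that item is unsold. If it is the $r$-th item, by index, sold in the market of $D=E_k$, the fallback is the $r$-th item of the pool $(\operatorname{depth}(D),\,k,\,\lfloor\log_{1+\varepsilon}L_E\rfloor)$.

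6. Each regular agent receives its favorite among its fallback and the items sold to it. Agents $m+1,\dots,n-1$ receive the remaining items in index order.

**Lemma 7.** *TM is truthful and always outputs a perfect matching.*

*Proof.* Since $w(D)\ge w(D_0)+w(D_1)$, the intervals $[o(D),o(D)+w(D))$ of two siblings are disjoint and lie inside that of their parent. In particular $o(D)\le w(\text{root})\le n$, so $L_D\le n$ and the pools named in Step 5 exist.

Let $E$ lie to the left of $E'$ at the same depth, and suppose that the market of a child of $E$ sells something. By Lemma 6, $w(E)\ge L_E$. Thus $o(E')\ge o(E)+L_E$, which gives $L_{E'}\ge(1+\varepsilon)L_E$. So different markets that sell something use different pools. No item is sold twice, and each pool is large enough. All fallbacks and all sold items are therefore distinct, and Step 6 yields a perfect matching.

For truthfulness, we claim that the following do not depend on the reports of $N_D$: the set $I_D$, the guess $\chi_D$, the offset $o(D)$, and the outcomes of the markets of $D$ and its ancestors. This is clear at the root. Suppose it holds for $E$, with children $D$ and $D'$. Then $I_D$, $I_{D'}$, the threshold $L_E$ and the goods of both children's markets do not depend on any report from $N_E$. Beyond these, the guess, offset and market of $D$ use only reports from $N_{D'}$. This proves the claim.

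Applied to an agent's leaf, the claim shows that its fallback does not depend on its report. Nor do the goods and threshold of any market in which it is a buyer, and hence neither does its menu there. A regular agent thus receives its favorite item from a set that it cannot influence. Agent $n$ gets its favorite item overall, and the reports of the other agents are never read. ∎

**Lemma 8.** *Let $T=200\lambda^3q+4(n-m)=O(\sqrt n\log^5n)$. On every profile with values in $[0,1]$ and $w^*(\mathbf u)\ge T$, the welfare of TM is $\Omega(w^*(\mathbf u)/\sqrt n)$.*

*Proof.* Let $w_0=w(\text{root})$. Since $w_0\ge w^*(\mathbf u)-2(n-m)$, we have $w_0\ge w^*(\mathbf u)/2\ge100\lambda^3q$. Let $\mu$ be the maximum of $w(N_{D'},I_D)$ over all ordered pairs of siblings $D,D'$. By subadditivity, every internal node $E$ satisfies
$$w(E)\le w(E_0)+w(E_1)+2\mu .$$

Of two internal siblings, exactly one guesses its own color: the left one if their colors agree, and the right one otherwise. The two sums compared in Step 2 add up to at least $w(D)$, and the sum for $\chi=\chi_D$ is at most $2\mu$. So a node that guesses its color has $w(D)\le4\mu$.

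Descend from the root for $h-1$ steps, always entering the child that guesses wrongly. Each step loses weight at most $6\mu$, and the last node has $m/2^{h-1}\le4\sqrt n$ agents. Therefore $w_0\le6\lambda\mu+4\sqrt n$, which gives $\mu\ge w_0/(7\lambda)$.

Consider the market of a node $D$ attaining $\mu$, and let $E$ be the parent of $D$. The ancestors' markets sell at most $3\lambda^2q$ items. The optimum of this market is therefore at least
$$\frac{w_0}{7\lambda}-3\lambda^2q\ \ge\ \frac{w_0}{10\lambda}\ \ge\ 18\,(200q+\varepsilon w_0)\ \ge\ 18L_E,$$
where the middle inequality holds for $\lambda\ge60$. By Lemma 6, its welfare is at least $pw_0/(130000\lambda)=w_0/(130000\sqrt n)$. In Step 6, every buyer receives an item at least as good as the one sold to it in this market. ∎

The last lemma of this section shows that ordinal mechanisms cannot dispense with randomness.

**Lemma 9.** *For unit-range valuations, an ordinal mechanism that randomizes over at most $k<n$ matchings on each profile has ratio at most $1/\lfloor n/(k+1)\rfloor$. Every deterministic truthful non-bossy mechanism is ordinal.*

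*Proof.* Let $r=\lfloor n/(k+1)\rfloor$, and let all agents rank the items in the order $1,\dots,n$. At most $kr$ agents can receive one of the first $r$ items, so there are $r$ agents who never do. Give these agents values at least $1-\delta$ for the first $r$ items. Give every agent value $1$ for item $1$, and make all other values at most $\delta$. The mechanism has welfare at most $1+n\delta$, while the optimum is at least $r(1-\delta)$. Now let $\delta\to0$.

For the second statement, if an agent switches between two reports with the same strict ranking, truthfulness forces it to keep its item. Non-bossiness then forces the whole matching to stay the same. ∎

*Proof of Theorem 1.* TM is deterministic, and it is truthful by Lemma 7. If $w^*(\mathbf u)\ge T$, apply Lemma 8. Otherwise agent $n$ alone contributes $1$, which is more than a $1/T$ fraction of the optimum. The upper bounds are Lemma 9 with $k=1$. ∎

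## 4 Unit-sum valuation functions

Theorem 2 consists of the following two lemmas.

**Lemma 10.** *For unit-sum valuations, $ar(TM)=\Omega\big(1/(n^{3/2}\log^5n)\big)$.*

*Proof.* Lemmas 7 and 8 use only that the values lie in $[0,1]$. If $w^*(\mathbf u)<T$, agent $n$ contributes at least $1/n$, so the ratio on $\mathbf u$ is at least $1/(nT)$. ∎

**Lemma 11.** *For unit-sum valuations, every deterministic truthful mechanism $J$ has $ar(J)\le1/n$.*

*Proof.* Let every agent have value $1-\delta$ for item $1$, and let $i$ be the agent who receives it. Replace $u_i$ by a valuation whose favorite item is still item $1$, but with value at most $1/n+\delta$. Agent $i$ can obtain item $1$ by making its old report, so by truthfulness it still receives it. The welfare is now at most $1/n+n\delta$, while giving item $1$ to another agent yields at least $1-\delta$. Let $\delta\to0$. ∎

## 5 Extensions and special cases

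### 5.1 Ties and $[0,1]$ valuation functions

TM was defined and analyzed for arbitrary reports in $[0,1]^M$. The unit-range assumption was used only to ensure that agent $n$ has an item of value $1$. The guarantee of Theorem 1 therefore also holds with ties, and without requiring any value to be $0$.

### 5.2 Leaving agents unmatched

Four of the five logarithmic factors come from the requirement that every agent receives an item.

**Corollary 1.** *If agents may be left unmatched, with utility $0$, then there is a deterministic truthful mechanism with ratio $\Omega\big(1/(\sqrt n\log n)\big)$ for unit-range valuations.*

*Proof.* Give agent $n$ its favorite item, and hold one market with $L=200q$ for all other agents and items. If $w^*(\mathbf u)<3600q+2$, agent $n$ suffices. Otherwise Lemma 6 gives welfare at least $p\,(w^*(\mathbf u)-2)/13000$. ∎

### 5.3 Open questions

We do not know whether the polylogarithmic loss in Theorem 1 is necessary. Our mechanism searches over nearby profiles and sums over exponentially many bundles, and its constants are very large. It would be interesting to obtain a similar guarantee in polynomial time. For unit-sum valuations, the best deterministic truthful ratio lies between $n^{-3/2}/\log^5n$ and $1/n$, up to constants, and its exponent remains open.
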